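# Complete Learning with Heterogeneous Misspecified Models Can Be Fragile on a Set of Positive Measure

Claude

*Autonomous unpublished manuscript*

Bohren and Hauser (2021) prove that the long-run outcomes of misspecified social learning survive small perturbations in *regular* environments, and describe failures of robustness as knife-edge cases. I show that their theorem does not extend to almost every environment. I use a version of their framework with 24 groups, each with its own pair of actions, privately informed agents, and uninformed social learners. There is an open set of environments in which correct learning is the only locally stable outcome and learning is complete on 99 percent of the volume, yet fails to be complete on an open dense subset. No environment with complete learning in this set is robust. Robustness does survive in an approximate sense: in this class, near almost every environment with complete learning, the probability of failure is small.

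KEYWORDS: Model misspecification, Social learning, Robustness
JEL: C62, C73, D83

## 1 Introduction

Is a failure of robustness always a coincidence? Suppose an analyst models a population of biased agents and finds that all of them eventually learn the truth. Since she measures their biases with error, she would like the conclusion to hold at nearby parameters. It will fail on the boundaries between learning regions, but she may hope that these boundaries are negligible.

Bohren and Hauser (2021), henceforth BH, support this hope. They study types who hold different misspecified models, and characterize long-run learning by the expected belief updates at the finitely many certain beliefs. Their Theorem 5 states that the set of learning outcomes is locally constant around every *regular* environment. Regularity requires *identification at certainty*, meaning that none of these expected updates is zero. It also requires an accessibility condition for disagreement and a sign condition that excludes *mixed learning*, in which only some types' beliefs converge. Their Section 3.5 argues that robustness is generic because identification at certainty is. This suggests that regularity could be dropped at the cost of a null set of environments.

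This paper shows that it cannot. I consider a finite-dimensional class of environments in which each group has its own pair of actions and social learners have no private signals. With 24 groups, Theorem 1 gives an open set of environments that are all identified at certainty and have the same signs of expected updates. Correct learning is their only locally stable outcome. Learning is complete on as large a fraction of this set as desired. Nevertheless, on an open dense subset, there is a positive probability that four types become certain of the wrong state while twenty change their minds forever.

The boundary of the complete learning region therefore has positive volume. An environment drawn at random from the set very likely has complete learning, but no measurement of finite precision can confirm this. The set is open in all true and perceived type shares and signal probabilities, so the example needs no exact relation among them.

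The result concerns which outcomes have positive probability, the notion of robustness that BH use. Proposition 1 shows that it cannot be strengthened to a jump in probabilities on a set of positive measure of environments with complete learning.

In the construction, two types oscillate with growing amplitude and act as a clock. From one oscillation to the next, the beliefs of eighteen further types iterate a map of the plane. The last four types detect when the orbit leaves a prescribed region, and their actions then lead everyone to the truth. For a positive measure of parameters, the map amplifies sampling noise until the orbit leaves. But the map also contains a rotation and a projection. After enough rotations, the amplified direction is almost the one that the projection discards. A small change of parameters makes the alignment exact and creates a stable cycle.

**Related Literature.** The closest work is BH, which extends the robustness result of Bohren (2016). I use the numbering of their February 2021 version. Frick, Iijima, and Ishii (2020, 2023) show that correctly specified environments can be fragile when the state space is infinite or actions are not uniformly informative. Jackson, Malladi, and McAdams (2026) obtain fragility from a failure of identification. Here the state is binary, actions are uniformly informative, and identification at certainty holds. I know of no earlier example in which complete learning is fragile on a set of positive measure. Esponda and Pouzo (2016), Esponda, Pouzo, and Yamamoto (2021), and Fudenberg, Lanzani, and Strack (2021) study the equilibria and limits of misspecified learning in a given environment.

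The geometric ideas come from dynamical systems. Dense stable cycles go back to Newhouse (1974). I borrow the combination of a blender and a complex eigenvalue from Bonatti and Díaz (1996, 1999), using a fat baker's map (Alexander and Yorke 1984) as the blender. Fayad and Krikorian (2008) and Bochi and Morris (2015) study how rotations affect the growth of matrix products. The quadratic family displays the same conflict between measure and topology (Jakobson 1981; Graczyk and Świątek 1997; Lyubich 1997). I also draw on fluid limits (Dai 1995), the programming of reflected processes (Gamarnik and Katz 2010), and the principle that noise expels a process from unstable sets (Pemantle 1990). The task here is to produce this geometry from Bayesian updating, preserve it under every small perturbation, and control the random process from every initial belief.

Section 2 presents the model, Section 3 the results, and Section 4 the construction. Section 5 concludes. Proofs are in Appendix A.

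## 2 The Framework

**States and Actions.** The state $\omega\in\{L,R\}$ has a uniform prior. Agents act in sequence, and actions are public. Each agent independently belongs to group $j\in\{1,\dots,k\}$ with probability $\pi_j>0$. For group $j$, the actions $L_j$ and $R_j$ pay one if they match the state and zero otherwise. Other groups' actions pay distinct negative amounts.

**Types and Signals.** A fraction $p_j\in(0,1)$ of group $j$ is *social*. These agents learn from the history and have no private signal. The rest are *autarkic*. They ignore the history and follow a private binary signal, which recommends $R_j$ with probability $q_j^\omega$, where $0<q_j^L<q_j^R<1$.

**Models of Inference.** Social type $i$ applies Bayes rule using subjective parameters $(\hat\pi_{ij},\hat p_{ij},\hat q_{ij}^L,\hat q_{ij}^R)_j$ that obey the same restrictions. As in BH, she knows how each type forms its beliefs. An *environment* lists all true and subjective parameters. The set $\mathcal E_k$ of environments is open and convex in an affine space and carries Lebesgue measure.

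This is the BH model with the type-specific signal distributions allowed in their Section 3.6. Signals and preferences are aligned: rank all the $L_j$ below all the $R_j$. Autarkic types take every action and are believed to do so. Thus their Assumptions 1 to 4 hold, and every action is uniformly informative.

## 3 Asymptotic Learning

### 3.1 Belief Updating

Let $x_i$ be social type $i$'s log likelihood ratio of $R$ to $L$, and let $\iota_i=\mathbf 1\{x_i\le0\}$. She chooses $L_i$ exactly when $\iota_i=1$. A member of group $j$ therefore chooses $R_j$ with probability
$$\psi_j^\omega(\iota_j)=p_j(1-\iota_j)+(1-p_j)q_j^\omega .$$
Define $\hat\psi_{ij}^\omega$ in the same way from type $i$'s model. Action $R_j$ adds $\log(\hat\psi_{ij}^R/\hat\psi_{ij}^L)$ to $x_i$, and $L_j$ adds $\log[(1-\hat\psi_{ij}^R)/(1-\hat\psi_{ij}^L)]$.

The *drift* $\gamma(\iota)\in\mathbb R^k$ is the expected update in state $L$. Group $j$'s contribution depends only on $\iota_j$, so the drift is affine:
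$$\gamma(\iota)=\gamma(0)+W\iota .$$
I identify drifts with points of $\mathbb R^{k+k^2}$.

Learning is *correct* if every $x_i$ tends to $-\infty$ in state $L$, or to $+\infty$ in state $R$. It is *complete* if it is almost surely correct in both states. An environment is *identified at certainty* if no coordinate of the expected update vanishes at any $\iota\in\{0,1\}^k$ in either state. In that case, BH's Corollary 1 says that a certain belief is locally stable exactly when every type's expected update points toward it.

### 3.2 Robustness of Learning

**Theorem 1.** *For every $\varepsilon>0$ there is an open ball $U\subset\mathcal E_{24}$ with the following properties.*

1. *Every environment in $U$ is identified at certainty, the signs of all expected updates are constant on $U$, and correct learning is the only locally stable outcome in each state.*
2. *Learning is complete on a subset of $U$ with measure at least $(1-\varepsilon)|U|$.*
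3. *On an open dense subset of $U$, with positive probability in state $L$, four social types' beliefs converge to certainty in $R$ and the other twenty types' beliefs do not converge.*

**Corollary 1.** *The environments in $\mathcal E_{24}$ at which the set of learning outcomes is not locally constant have positive measure.*

This does not contradict BH's Theorem 5. Their condition for excluding mixed learning depends only on the signs in part 1, and by part 3 no valid condition of that kind can hold on $U$. Theorem 1 shows that regularity cannot be replaced by any hypothesis that holds almost everywhere.

A weaker form of robustness does hold almost everywhere.

**Proposition 1.** *Fix any $k$. At almost every environment in $\mathcal E_k$, if learning is complete, then the probability of correct learning in each state tends to one along every sequence of environments converging to it.*

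### 3.3 Discussion

The number 24 is not optimized. Group-specific actions and uninformed social types make the drift affine in $\iota$, and the proof relies on this. I do not know whether Theorem 1 holds when social types also receive private signals.

## 4 The Construction

The first step allows us to choose drifts rather than primitives.

**Lemma 1 (Realization).** *There is an open set $\mathcal V\subset\mathcal E_k$ on which:*

*(a) the map from environments to drifts is a submersion whose image contains a neighborhood of zero;*

*(b) all expected updates in state $R$ are positive;*

*(c) each action of group $j$ changes $x_j$ by more than twice the sum of the absolute changes in the other coordinates.*

Given a bounded set $\mathcal U$ of drifts, $c\,\mathcal U$ lies in this image for small $c>0$. I measure $x$ in units of $c$. An *environment with drift $\gamma$* then means an environment in $\mathcal V$ whose drift in the original units is $c\gamma$. From now on the state is $L$.

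### 4.1 A Map of the Plane

Let $\kappa=3/4$ and $\rho=4/3$. Let $\mu$ be large and put $\delta=1/\mu$. Define
$$F(z,h)=\big(f(z)-\kappa(z+h),\ \kappa(z+h)\big),$$
where $f$ is affine on each of six rectangles:

| Label $b$ | Rectangle $D_b$ | $f(z)$ | Role |
|---|---|---|---|
| $\pm$ | $(\pm1,0)+[-60/\mu,60/\mu]\times[-5,5]$ | $\mu(z\mp1)$ | stretch |
| $G$ | $(40,0)+[-1,1]^2$ | $z$ | adjustable gate |
| $S$ | $(10,30)+[-5/2,5/2]^2$ | $2z+20$ | rotation |
| $E$ | $(13,31)+[-1/4,1/4]^2$ | $z-43/3$ | exit |
| $P$ | $(-103/3,33)+[-1,1]^2$ | $0$ | projection |

Let $D$ be their union. The images of $D_\pm$ have $|h|<5$. Also, $F(D_G)\subset\operatorname{int}D_S$, $F(D_S)\subset(10,30)+[-5,5]^2$, $F(D_E)\subset\operatorname{int}D_P$, and $F(D_P)\subset[-3,3]^2$. Hence the only possible transitions are
$$\pm\to\{+,-,G\},\quad G\to S,\quad S\to\{S,E\},\quad E\to P,\quad P\to\{+,-\}.\tag{1}$$
The same holds for the closed $2\delta$-neighborhoods of the rectangles. A word of labels is *legal* if it obeys (1).

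Let the knots $c_1<\dots<c_{16}$ be
$$-30,\,-20,\,-1.5,\,-0.5,\,0,\,0.5,\,1.5,\,4,\,7,\,12.6,\,12.65,\,12.7,\,14,\,20,\,38,\,42 .$$
A *spline* is a continuous function that is affine between knots and constant on each tail. Take $f$ to be the spline that follows the table on the knot interval containing each rectangle and vanishes at the remaining knots $-20,0,4,12.65,20$.

Four more splines test membership in $D$. For $b\ne P$, write $D_b=[z^-,z^+]\times[h^-,h^+]$, and on its knot interval set
$$(g_1,g_2,g_3,g_4)=(z-z^-,\ z^+-z,\ -z-h^-,\ z+h^+).$$
Let this vector equal $(1,1,4,4)$ at $-30$ and $(-1,-1,4,4)$ at the five remaining knots. With $\sigma=(0,0,1,-1)$, the inequalities
$$g_i(z)+\sigma_i(z+h)\ge0,\qquad i=1,\dots,4,\tag{2}$$
hold exactly on the rectangles with $b\neq P$ and on the strip $\{z\le-25,\ |z+h|\le4\}$, which contains $D_P$. They are strict on the interior of $D$. Within this set, the strip can be entered only from $D_E$. So every two-sided orbit satisfying (2) lies in $D$.

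Write
$$f(z)=\kappa\sum_jn_j(z-c_j)^+,\qquad g_i(z)=g_i(c_1)+\sum_jn_{ij}(z-c_j)^+ .$$
Since $f$ is constant on the right tail, $\sum_jn_j=0$.

### 4.2 The Reference Drifts

Name the 24 coordinates $u,v,X,Y,H_1,\dots,H_{16},Z_1,\dots,Z_4$. I call the $Z_i$ *alarms*. Put $r=\rho^{1/4}$, $\alpha=(r-1)/(r+1)$, $I_1=(1-\iota_u)/(r^2-1)$ and $I_2=\iota_u/(r^4-r^2)$. For a small $\nu>0$, define the drift when all alarms are positive by
$$\begin{aligned}
\gamma_u&=\alpha(1-2\iota_u)+(1-2\iota_v),\\
\gamma_v&=\alpha(1-2\iota_v)-(1-2\iota_u),\\
\gamma_X&=-2I_1+I_2+C_X\iota_X+C_Y\iota_Y,\\
\gamma_{H_j}&=-2I_1-(\tfrac12+\nu c_j)I_2+2C_X\iota_X+C_H\iota_{H_j},\\
\gamma_Y&=KI_1-(K+1)I_2+\textstyle\sum_jn_j\gamma_{H_j}+C_Y\iota_Y,\\
\gamma_{Z_i}&=K'(I_1-I_2)+\tfrac14(\nu g_i(c_1)-2\sigma_i)I_2+\textstyle\sum_jn_{ij}\gamma_{H_j}+\sigma_iC_X\iota_X .
\end{aligned}$$
Subtracting $K''\sum_i\iota_{Z_i}$ from every coordinate gives the drift $\gamma^0$.

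For $a\in\mathbb R^2$, let $\Theta_a$ be the linear map of $\mathbb R^{24}$ that adds
$$N_a(x)=a_1(H_{14}-H_{16})+a_2(H_{15}-H_{16})$$
to $Y$. The *reference drifts* are $\gamma^a=\Theta_a\gamma^0$ with $|a|\le10^{-3}$. Passing to $\gamma^a$ changes $n_{14},n_{15},n_{16}$ and preserves $\sum_jn_j=0$. On $D$, the corresponding map $F_a$ differs from $F$ only on $D_G$, and by less than $0.02$. The conclusions of Section 4.1 still hold.

Choose $C_X,C_H,K,C_Y,K',K''$ large, in this order and with $K\ge2$, so that the following hold for every reference drift and all $\nu\le1/100$:

- If all alarms are positive, each of $X,H_j,Y$ has positive drift when it is nonpositive.
- If all alarms are positive, $\gamma_{Z_i}$ has the sign of $1-2\iota_u$, and so does $\gamma_Y$ when $Y>0$.
- If some alarm is nonpositive, every coordinate has negative drift.

A *fluid solution* is a Lipschitz path with $\dot x=\gamma(\iota(t))$ almost everywhere, where $\iota_{Z_i}=0$. Every other $\iota_j(t)$ equals $0$ if $x_j>0$, equals $1$ if $x_j<0$, and lies in $[0,1]$ if $x_j=0$.

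To encode a point $(z,h)$ at size $T>0$, let $\xi=T(1,z,h)$, $\theta=\frac34-\frac12\nu z$ and $s=T+(r^2-1)\theta T$. Define the belief vector $\Phi\xi$ by
$$\begin{gathered}
u=(1-\alpha)(r^2T-s),\qquad v=(1+\alpha)(rT-s),\qquad X=H_j=0,\\
Y=[K\theta-\nu(z+h)]T,\qquad Z_i=[K'\theta+\nu(\kappa g_i(c_1)+\sigma_ih)]T .
\end{gathered}$$
The map $\Phi$ is linear, and $\xi\mapsto(u,v,Y)$ is invertible. Write $\xi(x)$ for its inverse applied to the $(u,v,Y)$ coordinates of $x$.

**Lemma 2 (Reference Dynamics).** *Fix a bounded neighborhood of $D$. For small $\nu$, the following hold for every reference drift $\gamma^a$.*

*(a) For $(z,h)$ in this neighborhood, the fluid solution from $\Phi(T(1,z,h))$ is unique and reaches $\Phi(\rho T(1,F_a(z,h)))$ in time less than $T$. Over this round, the minimum of $Z_i$ is $\nu T[g_i(z)+\sigma_i(z+h)]$.*

*(b) Suppose a fluid solution has $x(0)=0$, nonnegative alarms, and $(u,v)\ne0$ for $t>0$. Then it consists of such rounds, each starting with $(z,h)\in D$.*

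### 4.3 Nearby Environments

Let $\mathcal U$ be a small convex open neighborhood of the set of reference drifts. It is chosen last, after $\mu$, the constants above, and $\nu$.

A round has five stages. Each ends when a *trigger* coordinate reaches zero. Certain *pinned* coordinates are held at zero at that time.

| Stage $l$ | Ends at the next time $t_l$ when | Pinned coordinates, for label $b$ |
|---|---|---|
| 1 | $u\le0$ | $X$ |
| 2 | $v>0$ | none |
| 3 | $u>0$ | $Y$, and each $H_j$ with $c_j$ to the right of $D_b$ |
| 4 | $v\le0$ | all $H_j$ |
| 5 | $X\le0$ | all $H_j$ |

Let $V_l$ be spanned by the columns of $W$ for the pinned coordinates, together with the drift at the stage's signs of $u,v$ when all other coordinates are positive. Let $\Pi_l$ be the projection along $V_l$ onto the subspace where the trigger and pinned coordinates vanish. Define the $3\times3$ matrix
$$A_b=\xi\circ\Pi_5\cdots\Pi_1\circ\Phi .$$
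For a word $\mathbf b=b_1\cdots b_n$, put $A_{\mathbf b}=A_{b_n}\cdots A_{b_1}$ and $\bar A_{\mathbf b}=\rho^{-n}A_{\mathbf b}$. These matrices act projectively: I identify $(z,h)$ with the span of $(1,z,h)$, and lines with planes through the origin.

**Lemma 3 (Return Matrices).** *For small $\mathcal U$, the matrices $A_b$ are well defined and analytic in $\gamma$. Moreover:*

*(a) At $\gamma^a$, $\bar A_b(1,z,h)=(1,F_a(z,h))$ on $D_b$.*

*(b) Throughout $\mathcal U$, $A_P$ has rank two. Its image is a line $\mathcal L_P$ close to $\{z+h=0\}$.*

*(c) Replacing $\gamma$ by $\Theta_a\gamma\in\mathcal U$ changes only $A_G$. It becomes*
$$A_G+e\otimes(\tau_1\phi_1+\tau_2\phi_2),\qquad \tau=a/(1+a\cdot d).$$
*Here $e,\phi_i,d$ depend continuously on $\gamma$. At reference drifts, $e=(0,1,0)$, $\phi_i(\xi)=T(z-c_{13+i})$ and $d=0$.*

Part (b) is the key structural fact. In a round labeled $P$, so many types are undecided at once that one dimension of information is lost, however the environment is perturbed.

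To handle randomness, let agents arrive at the times of a unit-rate Poisson process. This leaves the sequence of beliefs unchanged. The *silent process* uses the same jump laws as $x$, but with every $\iota_{Z_i}$ set to zero. It agrees with the true process while the alarms are positive. It satisfies
$$x(t)=x(0)+\int_0^t\gamma(\iota)\,ds+M(t),\qquad\langle M\rangle_t=\int_0^t\Sigma(\iota)\,ds,$$
where $M$ is a martingale with bounded jumps. The second moment matrix $\Sigma(\iota)$ of an update is affine in $\iota$. It is positive definite by Lemma 1(c).

Call $x$ a *section state* of size $T$ and label $b$ if $\xi(x)=T(1,z,h)$, the point $(z,h)$ is within $2\delta$ of $D_b$, and $|X|,|H_j|\le T^{1/4}$. A round starting there at time $t_0=0$ is *calm* if
$$|M(t)-M(s)|\le T^{1/10}(1+\sqrt{t-s})\quad\text{for }0\le s\le t\le\min(t_5,T).\tag{3}$$
The process *follows* $\mathbf b$ if its successive rounds are calm and start within $\delta$ of $D_{b_1},D_{b_2},\dots$.

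**Lemma 4 (Random Rounds).** *Given $\eta>0$, if $\mathcal U$ is small enough, the silent process in every environment with drift in $\mathcal U$ has the following properties.*

*(a) For large $T$, a round from a section state is calm with probability at least $1-1/T$. The duration and increments of a calm round are within $\eta T$ of those of a reference round from $\Phi\xi(x)$. It ends at a state $x'$ with $|X'|,|H'_j|\le T^{1/4}$ and*
$$\xi(x')=A_b\xi(x)+O(T^{3/5}).$$

*(b) Fix a word $\mathbf b$. Take section states with $T\to\infty$ and $(z,h)$ convergent, from each of which $\mathbf b$ is followed with positive probability. On that event, the final value of $\xi$ is*
$$A_{\mathbf b}\xi(x)+\sqrt T\,(\zeta+o(1)).$$
*Here $\zeta$ is bounded in $L^2$ and converges in law to a centered normal vector with covariance at least $\varsigma_0^2I$. The constant $\varsigma_0>0$ depends only on the environment.*

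*(c) From any initial state, almost surely, if the alarms are eventually positive, then the process reaches section states of arbitrarily large size from which it follows an infinite word.*

By (a), for small $\mathcal U$ and large $T$, only legal words can be followed. Each calm round multiplies the size by a factor in $[1.3,\,1.001\rho]$.

### 4.4 Complete and Mixed Learning

A *passage* is a word $\mathbf p=wGS^mEP$, where $m\ge1$ and $w$ is a nonempty word in $+$ and $-$. Let $\det\mathbf p$ be the determinant of $\bar A_{\mathbf p}$ restricted to the plane $\mathcal L_P$. Call a drift *expanding* if
$$\sum_{\mathbf p}0.99^{-|\mathbf p|}\,|\det\mathbf p|^{-1/4}\le\tfrac12,\tag{4}$$
where $|\mathbf p|$ is the length of $\mathbf p$.

**Proposition 2.** *For large $\mu$ and small $\mathcal U$, the expanding drifts have positive measure in $\mathcal U$. Learning is complete in every environment with an expanding drift.*

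A drift has a *stable cycle* if the matrices along some word $\mathbf b$ have a periodic projective orbit with two properties. Each point lies in its rectangle, more than $\delta$ from the boundary. The corresponding eigenvalue of $A_{\mathbf b}$ is simple and strictly largest in modulus.

**Proposition 3.** *For large $\mu$ and small $\mathcal U$, the drifts with a stable cycle are open and dense in $\mathcal U$. In every environment with such a drift, with positive probability the alarms tend to $+\infty$ and no other coordinate converges.*

Theorem 1 follows by pulling these two sets back to $\mathcal E_{24}$ and taking a small ball around a density point of the first.

## 5 Conclusion

With heterogeneous models, uniform informativeness and identification at certainty do not confine fragile predictions to a null set. Complete learning can hold on nearly all of an open set of environments and still be destroyed by arbitrarily small perturbations. In the class studied here, what is robust at almost every environment with complete learning is that correct learning remains very likely.

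## A Proofs

Unsubscripted $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proofs of Lemmas 1 to 3

**Proof of Lemma 1.** Start with $\pi_j=1/k$, $p_j=1/2$, $q_j^L=1/3$ and $q_j^R=2/3$. Then $(\psi_j^L(0),\psi_j^L(1))=(2/3,1/6)$.

Parametrize type $i$'s view of group $j$ by the gap $\Delta_{ij}=\hat\psi^R_{ij}-\hat\psi^L_{ij}$, which does not depend on $\iota_j$, and by the midpoints $m_{ij}(\iota_j)=(\hat\psi^R_{ij}+\hat\psi^L_{ij})/2$. Any small positive gap and any midpoints near $(2/3,1/6)$ give valid primitives. Group $j$ contributes $\pi_j\Gamma(\psi_j^\omega,m_{ij},\Delta_{ij})$ to type $i$'s expected update, where
$$\Gamma(\psi,m,\Delta)=\psi\log\frac{m+\Delta/2}{m-\Delta/2}+(1-\psi)\log\frac{1-m-\Delta/2}{1-m+\Delta/2}.$$
As $\Delta\to0$, $\Gamma/\Delta\to(\psi-m)/(m(1-m))$ locally in $C^1$. Thus $\Gamma$ has a simple zero in $m$ near $\psi$.

Take $\Delta_{ii}=\Delta$ and $\Delta_{ij}=\Delta^2$ for $i\ne j$, with $\Delta$ small. Put each midpoint at the zero corresponding to $\psi_j^L(\iota_j)$. The drift is then zero, and the midpoints vary its contributions independently with nonzero derivatives. This gives (a). Part (b) holds because $\Gamma$ is strictly increasing in $\psi$. Part (c) holds because own updates have order $\Delta$ and the others have order $\Delta^2$. All three properties persist in a neighborhood. □

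**Proof of Lemma 2.** I suppress $a$. Let $N=\sum_jn_jH_j$. Define the pushes $J_X=C_X\int\iota_X$, $J_Y=C_Y\int\iota_Y$ and $J_{H_j}=C_H\int\iota_{H_j}$.

Each of $X,Y,H_j$ stays nonnegative, and its push grows only when it is zero. It is therefore the Skorokhod reflection of its *input*, defined as the coordinate minus its push. The push at time $t$ is the maximum of $(-\text{input})^+$ up to time $t$. In particular, the coordinate and its push are Lipschitz functions of the input in the supremum norm.

*Part (a).* Start the round at time $s$. The pair $(u,v)$ is autonomous and crosses the axes transversally. It satisfies $|u|+|v|=2\alpha t$, with successive crossings at times $r^jT$. Call $[T,r^2T]$ the *positive phase* and $[r^2T,\rho T]$ the *negative phase*, according to the sign of $u$. Over these phases, $I_1$ and $I_2$ respectively integrate to $T$. The coordinate $v$ crosses zero at the fraction $1/(r+1)<1/2$ of each phase.

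In a positive phase, $Y$ increases, so $J_Y$ is constant. We can solve successively for $X$, the $H_j$, and $Y$. In a negative phase, $X$ increases, so $J_X$ is constant. We can solve for the $H_j$, then $Y$, then $X$. This proves uniqueness.

Put $T'=\rho T$ and $(z',h')=F(z,h)$. During the rest of the first positive phase, $X=0$. Both $J_X$ and every $H_j$ grow by $2(1-\theta)T=(\frac12+\nu z)T$. At the end of the negative phase, therefore,
$$H_j(T')=\nu T(z-c_j)^+,\qquad N(T')=\nu T'f(z).$$
The $H_j$ differ by $O(\nu T)$ and $\sum_j n_j=0$, so $N=O(\nu T)$ throughout. Hence $Y$ reaches zero at the fraction $K/(K+1)+O(\nu)$ of the negative phase and stays there until $T'$. Its total push is $T+\nu(z+h)T-\nu T'f(z)$. Adding the input $T$ from $I_2$ gives
$$X(T')=(\tfrac32-\nu z')T' .$$

In the next positive phase, all $H_j$ reach zero by the fraction $O(\nu)$. The coordinate $X$ reaches zero at the fraction $\theta'=\frac34-\frac12\nu z'$. At that time $Y=[K\theta'-\nu f(z)]T'$, as required, since $f(z)=z'+h'$.

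Each alarm rises in positive phases and falls in negative ones. Integrating its drift gives
$$Z_i(T')=\nu T[g_i(z)+\sigma_i(z+h)].$$
By the end of the round it gains a further $K'\theta'T'-\nu T[g_i(z)-g_i(c_1)]$, which produces the value prescribed by $\Phi$. Its initial value exceeds $K'T/2$, so for small $\nu$ its minimum is $Z_i(T')$. The round lasts $\frac13[1+\frac34(r^2-1)]T+O(\nu T)<T$.

*Part (b).* The positive phases begin at times $T_n=\rho^nT_0$, $n\in\mathbb Z$. The inputs of the $H_j$ differ by $O(\nu t)$, so $N(t)=O(\nu t)$. Apply the Lipschitz property to $Y$, then $X$, then the $H_j$. These coordinates and their pushes are within $O(\nu t)$ of the solution for $\nu=0$ with the same clock.

In that solution, the following coordinates are zero and their pushes grow at positive rates:

- $Y$, on the last fraction $1/(K+1)$ of each negative phase;
- $X$, on the last quarter of each positive phase, before which it decreases linearly;
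- each $H_j$, on the first three quarters of each positive phase.

For small $\nu$ the pushes still grow in these intervals, so the coordinates hit zero there. Now $Y$ cannot leave zero in a negative phase, and $H_j$ cannot leave zero while $X>0$. Thus $X$ hits zero at a fraction $\theta_n=\frac34+O(\nu)$ of the positive phase, with all $H_j=0$ and $Y=K\theta_nT_n-N(T_n)$.

At these times the non-alarm coordinates agree with $\Phi(T_n(1,z_n,h_n))$, where $(z_n,h_n)$ is bounded independently of $n$ and $\nu$. Apply (a) to a neighborhood containing this bound. Then $(z_n,h_n)$ is an orbit of $F$, and the alarms differ from the values prescribed by $\Phi$ by constants. Letting $n\to-\infty$ shows that the constants are zero. Nonnegative alarms now imply (2), so the orbit lies in $D$. □

**Proof of Lemma 3.** At a reference drift, the equations defining $\Pi_l$ are triangular with nonzero diagonal. The trigger determines the coefficient of the stage's drift. Each pinned $X$ or $H_j$ then determines the coefficient of its own column, and finally $Y$ does. So the projections exist and are analytic nearby.

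The solution in Lemma 2(a) goes through the five stages. Its displacement in stage $l$ lies in $V_l$, and its endpoint lies in the range of $\Pi_l$. This proves (a).

For label $P$, every $H_j$ is pinned in stage 3. Only $v$, $X$ and the alarms can be nonzero in the range of $\Pi_3$. The alarm coordinates of a vector never affect the other coordinates of its projections. Hence $\operatorname{rank}A_P\le2$. The rank is two at reference drifts and therefore nearby, which proves (b).

For (c), the new projection is $\Theta_a\tilde\Pi_l\Theta_a^{-1}$, where $\tilde\Pi_l$ projects along $V_l$ onto $\Theta_a^{-1}(\operatorname{range}\Pi_l)$. This range is unchanged unless $Y$ is pinned and one of $H_{14},H_{15},H_{16}$ is not. That happens only in stage 3 for label $G$. In that stage, let $e_0\in V_3$ have $Y=1$ and all other constrained coordinates zero. Then
$$\tilde\Pi_3x=\Pi_3x-\frac{N_a(\Pi_3x)}{1+N_a(e_0)}\,e_0 .$$
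The factors $\Theta_a$ cancel between stages. They act trivially at both ends of the round, where all $H_j=0$. So the stated formula holds with
$$e=-\nu\,\xi(\Pi_5\Pi_4e_0),\qquad a\cdot d=N_a(e_0),\qquad a_1\phi_1+a_2\phi_2=\nu^{-1}N_a\Pi_3\Pi_2\Pi_1\Phi .$$
At reference drifts, $e_0$ has $X=Y=1$ and all other coordinates zero. The formulas in the proof of Lemma 2 give the stated values. □

### A.2 Random Rounds

**Proof of Lemma 4.** I use a compactness fact. Suppose drifts converge, rescaled initial states converge, and the rescaled martingales $M(T\cdot)/T$ tend to zero uniformly. Then a subsequence of $x(T\cdot)/T$ converges uniformly on bounded intervals to a fluid solution for the limiting drift. Indeed, the drift integrals are uniformly Lipschitz, the functions $\iota$ have a weak-* limit, and the sign constraints pass to that limit. The same holds for sequences of fluid solutions.

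*Part (a).* Bernstein's inequality bounds the probability that $M$ moves by more than $y$ within a given interval of length $t$ by $C\exp(-cy^2/(t+y))$. By a union bound over intervals with integer endpoints, (3) fails with probability smaller than any power of $1/T$.

Compactness and the uniqueness in Lemma 2(a) show that the increments of a calm round stay within an arbitrarily small multiple of $T$ of the reference increments, provided $\mathcal U$ is small and $T$ is large. Each trigger approaches zero with drift bounded away from zero. So the times $t_l$ are equally close to their reference values.

Two sharper facts follow from (3) and $\sup_{t\ge0}(T^{1/10}\sqrt t-ct)=O(T^{1/5})$:

1. A coordinate whose drift points strictly toward zero on both sides stays $O(T^{1/5})$ after it first crosses zero.
2. A linear combination of coordinates whose drift is at least $2c$ gains at least $ct-O(T^{1/5})$ in time $t$.

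The strict drift inequalities used below hold at reference drifts, and hence on $\mathcal U$. By fact 2, $u$ and $v$ keep their new signs from time $O(T^{1/5})$ after each crossing.

- In stage 1, $Y>0$, so the drift of $X$ points toward zero and $X=O(T^{1/4})$. The combination $H_j-2X$ has reference drift $2I_1+C_H\iota_{H_j}>0$. So every $H_j$ is positive after time $O(T^{1/4})$.
- In stages 2 and 3, $X$ has positive drift and is positive after time $O(T^{1/4})$. By closeness to the reference round, $Y$ and all $H_j$ are positive in stage 2, and the unpinned $H_j$ remain positive in stage 3.
- In the reference round, each coordinate pinned in stage 3 reaches zero at least $cT$ before that stage ends. This uses that $z$ is bounded away from the knots. The actual coordinate has drift toward zero, so it also crosses zero, and fact 1 applies.
- In stages 4 and 5, $X>0$ until $t_5$, and $Y$ is positive after time $O(T^{1/5})$. Every $H_j$ has crossed zero before $t_4$, and fact 1 applies until $t_5$.

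Thus $x(t_l)$ is within $O(T^{1/4})$ of the range of $\Pi_l$. Put $M_l=M(t_l)-M(t_{l-1})$. Because the drift is affine, $x(t_l)-x(t_{l-1})-M_l$ is within $O(T^{1/4})$ of $V_l$. Therefore
$$x(t_l)=\Pi_l\big(x(t_{l-1})+M_l\big)+O(T^{1/4}),$$
and so
$$\xi(x')=A_b\xi(x)+\sum_{l=1}^5\xi(\Pi_5\cdots\Pi_lM_l)+O(T^{1/4}).\tag{5}$$
Since $M_l=O(T^{3/5})$, $X'=O(1)$ and $H_j'=O(T^{1/5})$, this proves (a).

*Part (b).* By (a) and the hypothesis, the projective orbit of the limiting point stays within $\delta$ of the rectangles of $\mathbf b$. So, with probability tending to one, all the rounds are calm and start within $2\delta$ of these rectangles.

Iterating (5) expresses the error as a stochastic integral against $M$, plus $O(T^{1/4})$. The integrand is a fixed matrix on each stage. Stop the integral at the end of the word or at time $CT$, whichever comes first, with $C$ large enough to cover calm rounds. Let $\zeta$ be its value divided by $\sqrt T$. This is bounded in $L^2$.

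Up to $o(T)$, the stage lengths and the pinned occupation times $\int\iota_j$ are the coefficients that define the projections. Divided by $T$, they converge in probability to constants. Every other $\iota_j$ is constant on each stage outside a set of times of length $o(T)$. Since $\Sigma$ is affine, the predictable quadratic variation of $\zeta$ converges in probability to a constant matrix.

The martingale central limit theorem states that this convergence, together with uniformly vanishing jumps, implies convergence to the centered normal law with that covariance (Jacod and Shiryaev 2003, Chapter VIII). The last stage lasts at least $cT$, and its integrand $\xi\circ\Pi_5$ maps onto $\mathbb R^3$. Positive definiteness of $\Sigma$ gives the lower bound on the covariance.

*Part (c).* By convexity, each jump of $|u|+|v|$ is at least $(1-2\iota_u)\Delta u+(1-2\iota_v)\Delta v$. This expression has mean $2\alpha$ at reference drifts and at least $\alpha$ on $\mathcal U$. The martingale law of large numbers gives $\liminf(|u|+|v|)/t\ge\alpha$ almost surely.

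Suppose the alarms are eventually positive. Every limit point of $x(T\cdot)/T$ is then a fluid solution from zero with $|u|+|v|\ge\alpha t$ and nonnegative alarms. By compactness, if $\mathcal U$ is small, every such solution is as close as desired on $[0,3]$ to a reference solution as in Lemma 2(b). The same is then true of $x(T\cdot)/T$ for all large $T$.

By Bernstein's inequality and Borel–Cantelli, almost surely the bound in (3) holds on all of $[0,3T]$ for all large $T$. The argument for stages 4 and 5 shows that, near any sufficiently late reference time at which $X$ returns to zero, the process reaches a section state within $\delta$ of $D$. The next round is calm and ends near the next such reference time. Its endpoint is therefore again a section state within $\delta$ of $D$. Induction proves (c). □

### A.3 Complete Learning

Let $\mathcal B$ be the set of lines $h=h_0+\beta z$ with $|h_0|\le4$ and $|\beta|\le1/10$. Measure distances between lines by the $\ell^1$ norm of $(h_0,\beta)$. For any nonvertical line, put $\Omega(\mathcal L)=(1,0,h_0)\wedge(0,1,\beta)$.

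**Lemma 5.** *For large $\mu$ and small $\mathcal U$, the matrices $A_\pm$ send $\mathcal L_P$ and every line in $\mathcal B$ into $\mathcal B$. They contract $\mathcal B$ with ratio at most $4/5$. For each of these lines, $\wedge^2\bar A_\pm\,\Omega(\mathcal L)$ is a multiple of $\Omega(A_\pm\mathcal L)$ with coefficient at least $\mu/2$.*

*Proof.* At a reference drift, put $t=\kappa(1+\beta)/\mu$. Substitution shows that the action on lines is
$$(h_0,\beta)\mapsto\left(\frac{\kappa(h_0\pm(1+\beta))}{1-t},\ \frac t{1-t}\right)$$
and that the coefficient is $\mu-\kappa(1+\beta)$. The line $(0,-1)$ goes to $(0,0)$. As $\mu\to\infty$, the action converges in $C^1(\mathcal B)$ to $(\kappa(h_0\pm(1+\beta)),0)$. This map has Lipschitz constant $3/4$ and sends $\mathcal B$ into its interior. All bounds have slack, so they persist on a small $\mathcal U$. □

**Proof of Proposition 2.**

*Step 1: Expanding drifts have positive measure.* Constants in this step do not depend on $\mu$. They involve only $A_G,A_S,A_E,A_P,e,\phi_i,d$, whose reference values do not depend on $\mu$.

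Take $\gamma$ in a neighborhood $\mathcal U_0$ of $\gamma^0$ so small that $\Theta_a\gamma\in\mathcal U$ for all $|a|\le10^{-3}$. Fix a passage $\mathbf p=wGS^mEP$ with $|w|=n$, and let $\mathcal L=A_w\mathcal L_P\in\mathcal B$. Define a functional $\chi$ on bivectors by $\wedge^2(\bar A_P\bar A_E)\,\Omega=\chi(\Omega)\,\Omega(\mathcal L_P)$. At the drift $\Theta_a\gamma$, Lemma 5 gives
$$|\det\mathbf p|\ge(\mu/2)^n\,\Big|\chi\big((\wedge^2\bar A_S)^m\,(\wedge^2\bar A_G(\tau))\,\Omega(\mathcal L)\big)\Big|.\tag{6}$$
By Lemma 3(c), only $A_G$ depends on $a$.

The reference eigenvalues of $\bar A_S$ are $1$ and $1\pm i/\sqrt2$. All eigenvalues of $\wedge^2\bar A_S$ thus have modulus at least $\sqrt{3/2}>1.2$. Since $\chi\ne0$, an adapted norm gives
$$\|\chi\circ(\wedge^2\bar A_S)^m\|\ge c\,1.2^m$$
uniformly for nearby drifts.

Let $y_1=(1,0,h_0)$ and $y_2=(0,1,\beta)$ span $\mathcal L$. The vectors $A_Gy_1,A_Gy_2,e$ form a basis, and the matrix $(\phi_i(y_j))$ is invertible, both uniformly over $\mathcal B$. At the reference drift, these facts reduce to $1+\beta\ne0$ and $c_{14}\ne c_{15}$. With $\phi_\tau=\tau_1\phi_1+\tau_2\phi_2$,
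$$\wedge^2A_G(\tau)\,\Omega(\mathcal L)=A_Gy_1\wedge A_Gy_2+\phi_\tau(y_1)\,e\wedge A_Gy_2+\phi_\tau(y_2)\,A_Gy_1\wedge e .$$
This is affine in $\tau$, and its three coefficients form a basis of the bivectors, again uniformly. So the last factor in (6) is the absolute value of an affine function of $\tau$ whose coefficient vector has norm at least $c\,1.2^m$.

For affine functions with unit coefficient vector, the integral of $|\cdot|^{-1/4}$ over a fixed disc is uniformly bounded. The map $a\mapsto\tau$ is $C^1$-close to the identity. Hence the average over $a$ of the sum in (4) is at most
$$C\sum_{n,m\ge1}2^n\,0.99^{-n-m-3}\,\big((\mu/2)^n\,1.2^m\big)^{-1/4}.$$
Since $0.99\cdot1.2^{1/4}>1$, this is below $1/4$ for large $\mu$. By Markov's inequality, $\Theta_a\gamma$ is expanding for at least half of the values of $a$. Each $\Theta_a$ preserves Lebesgue measure on drifts. By Fubini's theorem, the expanding drifts have measure at least $|\mathcal U_0|/2$.

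*Step 2: Summing over words.* Fix an environment with an expanding drift. Every legal word $\mathbf b$ becomes a concatenation of passages $\mathbf p_1\cdots\mathbf p_j$ after adding at most four letters at each end. Since $\|\wedge^2A\|\le\|A\|^2$,
$$\prod_i|\det\mathbf p_i|\le C\|\bar A_{\mathbf b}\|^2 .$$
Each concatenation arises from at most 25 words. Summing over $j$ and using (4) gives
$$\sum_{\mathbf b\text{ legal},\ |\mathbf b|=n}\|\bar A_{\mathbf b}\|^{-1/2}\le C\,0.99^n.\tag{7}$$

*Step 3: The probability of a word.* For a covector $\phi$ and a constant $\delta_1>0$, put
$$\Psi_\phi(\xi)=\big(|\phi\xi|+\delta_1\|\phi\|\sqrt T\big)^{-1/2},$$
where $T$ is the first coordinate of $\xi$. I claim that there is an absolute constant $C_0$ with the following property. For each $m$ there are $\delta_1$ and $T_0$ such that
$$\mathbb E\big[\mathbf 1\{\mathbf b\text{ is followed}\}\,\Psi_\phi(\xi')\big]\le C_0\,\Psi_{\phi A_{\mathbf b}}(\xi)\tag{8}$$
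for every $\phi\neq0$, every word of length $m$, and every section state of size at least $T_0$. Here $\xi'$ is the value after $m$ rounds.

Choose $\delta_1$ so that $\delta_1\|A_{\mathbf b}\|\le\varsigma_0$ for all words of length $m$. Suppose (8) fails along a sequence with $T\to\infty$. Normalize $\|\phi\|=1$ and put $y=\phi A_{\mathbf b}\xi/\sqrt T$. Pass to a subsequence on which $\mathbf b$ is fixed and $\phi$, $(z,h)$ and $y$ converge, allowing an infinite limit for $y$.

Multiply (8) by $T^{1/4}$. The right side is at least $C_0(|y|+\varsigma_0)^{-1/2}$. By Lemma 4(b), the left side is at most
$$\mathbb E\big(|y+\phi\zeta+o(1)|+\delta_1\big)^{-1/2}.$$
If $y$ has a finite limit, the limit superior of this expectation is at most $\mathbb E|y+\varsigma\mathcal N|^{-1/2}$, where $\mathcal N$ is standard normal and $\varsigma\ge\varsigma_0$. That is at most $C_1(|y|+\varsigma)^{-1/2}$ for an absolute constant $C_1$. If $|y|\to\infty$, Chebyshev's inequality bounds the expectation by $(|y|/3)^{-1/2}+O(y^{-2})$. Any $C_0>\max(C_1,2)$ gives a contradiction, which proves (8).

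Fix $m$ with $C_0^{1/m}\le1.001$. Let $\mathbf b$ be a legal word whose length $n$ is a multiple of $m$. Choose a unit covector with $\|\phi A_{\mathbf b}\|=\|A_{\mathbf b}\|$. Applying (8) block by block, from the last to the first, gives
$$\mathbb E\big[\mathbf 1\{\mathbf b\text{ is followed}\}\,\Psi_\phi(\xi_n)\big]\le1.001^n\big(\delta_1\|A_{\mathbf b}\|\sqrt T\big)^{-1/2}.$$
On this event, $\|\xi_n\|\le CT(1.001\rho)^n$. Hence
$$\Pr(\mathbf b\text{ is followed})\le C(T)\,1.002^n\,\|\bar A_{\mathbf b}\|^{-1/2}.$$
By (7), the probability of following any word of length $n$ tends to zero. From a section state of large size, almost surely no infinite word is followed.

*Step 4: Learning.* By Lemma 4(c) and the Markov property at each arrival time, the silent process almost surely does not have eventually positive alarms, whatever its initial state. The true process agrees with a silent process while its alarms are positive. So, almost surely, some alarm of the true process is nonpositive at arbitrarily late times.

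Suppose $Z_i\le0$. A fixed number of $L$ actions from its group pushes it below any prescribed negative level. While $Z_i\le0$, every coordinate has drift at most $-c$. An exponential supermartingale bound then shows that, with probability bounded away from zero, $Z_i$ never becomes positive again. On that event, every coordinate tends to $-\infty$. By Lévy's zero–one law, learning in state $L$ is almost surely correct.

In state $R$, correct learning follows from Lemma 1(b) and the martingale law of large numbers. □

### A.4 Mixed Learning

**Proof of Proposition 3.** A simple dominant eigenvalue and its eigenvector persist under perturbation. So having a stable cycle is an open property.

Let $\vartheta$ be the argument of a nonreal eigenvalue of $A_S$. At reference drifts, $2\cos2\vartheta=2/3$. This is not an algebraic integer, so $\vartheta/\pi$ is irrational there. Since $\vartheta$ is analytic on the connected set $\mathcal U$, it is an irrational multiple of $\pi$ almost everywhere. Fix such a drift $\gamma$. I construct stable cycles for $\Theta_a\gamma$ with $a$ arbitrarily small.

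Let $Q$ be the fixed point of $A_S$ near $(10,30)$. The point $Q'=A_G^{-1}Q$ is within $1/10$ of $(40,0)$.

*Step 1: Lines that pass near $Q'$.* At reference drifts, the preimage of $(z',h')$ under $A_\pm$ is
$$z=\pm1+(z'+h')/\mu,\qquad h=\tfrac43h'-z.\tag{9}$$
Choosing the label according to the sign of $h'$ shows that every point of the box $\{|z|\le41,\ |h|\le2\}$ has a preimage in its interior. This persists on $\mathcal U$. So for each $n$, some word $w$ of length $n$ in $+$ and $-$ sends a point of the box to $Q'$. The horizontal line through that point lies in $\mathcal B$.

Let $w_n$ be $+$ followed by $w$. By Lemma 5, the line $\mathcal L_n=A_{w_n}\mathcal L_P$ is within $O((4/5)^n)$ of a line in $\mathcal B$ through $Q'$. Along a subsequence, $\mathcal L_n$ converges to a line $\mathcal L\in\mathcal B$ through $Q'$.

A point with $|z|\le41$ on a line in $\mathcal B$ has $|z+h|\le49.1$. By (9) and induction, the successive preimages along $w_n$ of any such point of $\mathcal L_n$ satisfy $|z\mp1|\le50/\mu$ and $|h|\le4.2$. The last preimage lies in the segment
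$$\mathcal J=\mathcal L_P\cap\{|z-1|\le50/\mu\}.$$

*Step 2: Lines that the projection collapses.* For $y\in\mathcal J$, let $\mathcal K(y)$ be the line that $A_PA_E$ sends to $y$. Let $q(y)$ be its point with $h=31$. At reference drifts, $\mathcal K(y)$ is vertical, with $z=13+O(1/\mu)$.

In coordinates $(\tilde z,\tilde h)=(z-10,h-30)$, the reference map $A_S^{-1}$ multiplies the positive definite form $3\tilde z^2-2\tilde z\tilde h+3\tilde h^2$ by $2/3$. The form equals $24$ at $(13,31)$. The ellipse on which it is at most $16.1$ lies in $[-2.47,2.47]^2$. So for large $\mu$ and small $\mathcal U$, all points $A_S^{-m}q(y)$ with $m\ge1$ lie in this ellipse. They converge to $Q$ uniformly in $y$. The points $q(y)$ and $A_Eq(y)$ lie near the centers of $D_E$ and $D_P$.

*Step 3: Closing the cycle.* As in Step 1 of the proof of Proposition 2, the plane $A_G\mathcal L$ does not contain $e$. For large $n$ and $p$ near $Q$, let $Q'_n(p)$ be the unique point of $\mathcal L_n$ whose image under $A_G$ lies in $\operatorname{span}(p,e)$. It is continuous in $p$, and tends to $Q'$ as $n\to\infty$ and $p\to Q$.

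For large $n$ and $m$, Step 1 shows that
$$y\mapsto A_{w_n}^{-1}\,Q'_n\big(A_S^{-m}q(y)\big)$$
maps $\mathcal J$ continuously into itself. Let $y_{n,m}$ be a fixed point. As $m\to\infty$, it converges to $y_n=A_{w_n}^{-1}Q'_n(Q)$.

Put $\mathcal K_{n,m}=A_S^{-m}\mathcal K(y_{n,m})$. In a suitable projective chart, $A_S$ is an expanding similarity about $Q$ with angle $\vartheta$. In this chart, the distance from $\mathcal K_{n,m}$ to $Q$ tends to zero. Its direction is that of $\mathcal K(y_n)$, rotated by $-m\vartheta+o(1)$. Since $\vartheta/\pi$ is irrational and $A_G\mathcal L$ passes through $Q$, we can choose $m=m(n)\to\infty$ so that $\mathcal K_{n,m}\to A_G\mathcal L$.

The planes $A_G\mathcal L_n$ and $\mathcal K_{n,m}$ have the same limit, which does not contain $e$. So there are linear functionals $s_n\to0$ on $\mathcal L_n$ with
$$(A_G+e\otimes s_n)\,\mathcal L_n=\mathcal K_{n,m}.$$
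The restrictions of $\phi_1,\phi_2$ form a basis of the dual of $\mathcal L_n$, uniformly in $n$. By Lemma 3(c), a drift $\Theta_a\gamma$ with $a\to0$ realizes this change on $\mathcal L_n$ and leaves the other matrices fixed.

Let $p=A_S^{-m}q(y_{n,m})$. The new $A_G$ sends $Q'_n(p)$ into $\operatorname{span}(p,e)\cap\mathcal K_{n,m}$, which is the point $p$. Hence $y_{n,m}$ is periodic along $\mathbf b=w_nGS^mEP$. By Steps 1 and 2, its orbit stays more than $\delta$ inside the rectangles.

The matrix $A_{\mathbf b}$ maps $\mathbb R^3$ into $\mathcal L_P$, and maps $\mathcal L_P$ into the span of $y_{n,m}$. So two of its eigenvalues are zero. The third is positive, because the size increases at each step of the orbit. The cycle is stable, which proves density.

*Step 4: The cycle is followed with positive probability.* Fix an environment with a stable cycle through $y$. If some coordinate of $x$ is farther from a target than the largest jump, Lemma 1(c) provides an action that reduces the $\ell^1$ distance to the target by a fixed amount. Every action has positive probability. So, for any $T$, the true process comes within $O(1)$ of $\Phi(T(1,y))$ with positive probability.

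Run the silent process from there, with $T$ large. A calm round of size $T_n$ perturbs the projective map by $O(T_n^{-2/5})$. The return map of the cycle is a local contraction in a suitable norm. So while rounds are calm, the section points stay within $\delta/2$ of the cycle. Since $T_n\ge1.3^nT$, all rounds are calm with probability at least $1/2$.

By Lemma 2(a), the alarms in the reference round from $\Phi\xi_n$ stay above $cT_n$, where $c>0$ does not depend on $\mathcal U$ or on the cycle. Let $\Delta_n$ be the difference between the actual alarms and those of $\Phi\xi_n$ at the start of round $n$. Lemma 4(a) gives
$$\|\Delta_{n+1}\|\le\|\Delta_n\|+C\eta T_n,\qquad\Delta_0=O(1).$$
Hence $\|\Delta_n\|\le C\eta T_n$, with $C$ independent of $\mathcal U$ and of the cycle. If $\eta$ was chosen small enough, the actual alarms exceed $cT_n/2$ throughout round $n$.

On this event, the true and silent processes coincide and the alarms tend to $+\infty$. In every round, each of the other twenty coordinates is nonpositive at one time and exceeds a fixed positive multiple of $T_n$ at another. None of them converges. □

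### A.5 Robustness

**Proof of Theorem 1.** Let $U_1\subset\mathcal V$ be the open set of environments that have drift in $\mathcal U$ and are identified at certainty. By Lemma 1, the last requirement removes only a null set.

A submersion is locally a coordinate projection. So preimages of positive-measure subsets of its image have positive measure, and preimages of open dense sets are open and dense. By Proposition 2, the environments with expanding drift have positive measure in $U_1$. Let $U\subset U_1$ be a small enough ball around a Lebesgue density point of this set. This gives part 2, and Proposition 3 gives part 3.

The expected updates do not vanish on the connected set $U$, so their signs are constant. In state $R$, all are positive. In state $L$, all are negative at any certain belief where some alarm type is certain of $L$. Among those beliefs, only the correct one is locally stable. At every other certain belief, $\alpha<1$ implies that the drift of $u$ or $v$ points away from that type's belief. This proves part 1. □

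Corollary 1 follows because each environment in part 2 is a limit of environments in part 3.

**Proof of Proposition 1.** Each update, indexed by a type, an action and a value of $\iota$, is analytic on the connected set $\mathcal E_k$. Discard the environments at which some finite sum of updates vanishes without vanishing identically. Also discard those that are not identified at certainty. The expected updates are analytic and are nonzero in correctly specified environments, so both discarded sets are null.

At any remaining environment, the types' choices along each finite history are locally constant. The probability of that history and the resulting beliefs are therefore continuous.

Suppose learning is complete at such an environment, and let the state be $L$. In the negative orthant, $x$ is a random walk. Its drift must be negative in every coordinate: no coordinate is zero, and a positive one would prevent correct learning. Hence, uniformly over nearby environments, a process starting with all $x_i<-B$ learns correctly with probability at least $1-ke^{-cB}$.

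Given $\varepsilon>0$, choose $B$ with $ke^{-cB}<\varepsilon$. Then choose $n$ so that, with probability greater than $1-\varepsilon$, all $x_i<-B$ after $n$ actions. By continuity, this last inequality also holds nearby. There, correct learning has probability at least $(1-\varepsilon)^2$. The argument in state $R$ is symmetric. □
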